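\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Uniform Consistency of Forecasts for Autoregressive Processes with Constrained Coefficients and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider autoregressive processes whose coefficients satisfy $\sum_k k^{2\lambda}\varphi_k^2<\infty$ with $\lambda>1/2$, and ask how many moments are needed to estimate the conditional mean uniformly in time. For innovations with finite variance and a regular density, this is possible if and only if $x^2\ln x\,\Pr(|\ve_0|>x)\to0$, whatever the value of $\lambda$. Least squares needs more. The critical tail index is $2+1/\lambda$ for the constrained estimator. It is $1+\max\{1/\lambda,\sqrt{1+1/\lambda}\}$ for the penalized estimator, when the penalty and the number of lags are the best powers of the sample size.

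\textbf{Key Words:} heavy tails, leverage, median of means, ridge regression, uniform consistency.
\end{abstract}

\section{Introduction}

An infinite order autoregression can be estimated with no upper limit on the number of lags once its coefficients are confined to an ellipsoid. Sancetta (2017) studied constrained and penalized least squares in this setting and applied them to a demanding forecasting problem. The fitted equation must be close to the conditional mean at every date of a period as long as the sample. Equivalently, every residual must be close to its innovation. His argument requires bounded variables or a moment generating function, or else extra decay of the coefficients and more than four moments. For an autoregression of known finite order, a finite variance is enough. It is natural to ask what infinite order really costs.

Here we show that the answer depends on the estimator. The problem itself costs only a logarithmic factor in the tail condition, and we give an estimator that attains this limit. The two least squares estimators have different critical tail indices, both larger than two. As the ellipsoid approaches the boundary of absolute summability, the three critical values tend to two, three and four.

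Most optimality results for infinite autoregressions concern mean square error at a single date (Goldenshluger and Zeevi, 2001, Ing and Wei, 2005). Jirak (2012) studies the largest error among a growing number of Yule--Walker coefficients, and Cavaliere et al.\ (2016) study sieve least squares under infinite variance. Schick and Wefelmeyer (2007, Section 8) give sufficient conditions for residuals to be close to innovations. We know of no earlier necessary condition for the present problem. The role of leverage in the consistency of fitted values goes back to Huber (1973). Our estimator combines three known ideas: the median of means (see Lugosi and Mendelson, 2019), the fact that sample autocorrelations need only two moments (Anderson and Walker, 1964), and the solution of the Yule--Walker equations in the maximum norm (Han et al., 2015).

Section \ref{S:method} defines the estimators and states the results. Section \ref{S:example} illustrates them with Student innovations, and Section \ref{S:remarks} discusses their scope. The proofs are in Section \ref{S:proofs}.

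\section{Estimation Method\label{S:method}}

Write $X_t(b)=\sum_{k\ge1}b_kY_{t-k}$ and let $(Y_t)_{t\in\mathbb Z}$ be the stationary causal solution of
\[
Y_t=X_t(\varphi)+\ve_t .
\]
Fix $\lambda>1/2$. Let $|b|_\cE^2=\sum_kk^{2\lambda}b_k^2$, $\cE=\{b:|b|_\cE<\infty\}$ and $\cE(B)=\{b:|b|_\cE\le B\}$. The $\ell_q$ norm is $|\cdot|_q$, and vectors in $\mathbb R^K$ are extended by zeros. The symbols $\lesssim$ and $\asymp$ denote one sided and two sided bounds up to constants.

\begin{condition}\label{C:model}
The vector $\varphi$ is in $\cE$ and $1-\sum_k\varphi_kz^k\ne0$ for $|z|\le1$. The innovations are independent and identically distributed (i.i.d.) with mean zero and finite positive variance.
\end{condition}

We call forecasts $f_{n,1},\dots,f_{n,2n}$ \emph{uniformly consistent} at $\varphi$ if
\[
\max_{1\le t\le2n}|f_{n,t}-X_t(\varphi)|\to0\quad\text{in probability}.
\]
The uniformity is in time, and $\varphi$ is fixed. An estimator $b$ is computed from $Y_{1-K},\dots,Y_n$ with $K\le n$. It is uniformly consistent if the forecasts $X_t(b)$ are. Hence the criterion covers the sample and an equally long period after it.

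The following standard regularity condition is used only to show that no method can work.

\begin{condition}\label{C:kl}
The innovations have a density $f$ such that, for all real $h$,
$\mathrm{KL}(h):=\int f(x)\ln\{f(x)/f(x-h)\}dx\lesssim h^2$.
\end{condition}

It holds for Student distributions, and for any distribution convolved with a Gaussian.

\subsection{The Estimators}

The constrained and penalized estimators of Sancetta (2017) are
\begin{align*}
b_n&=\arg\min_{b\in\mathbb R^K,\ |b|_\cE\le B}\ \frac1n\sum_{t=1}^n(Y_t-X_t(b))^2,\\
b_{n,\tau}&=\arg\min_{b\in\mathbb R^K}\ \frac1n\sum_{t=1}^n(Y_t-X_t(b))^2+\tau|b|_\cE^2 ,
\end{align*}
with ties broken in any measurable way. We take $K\asymp n^\kappa$ with $\kappa\in(0,1]$, and $\tau\asymp n^{-\theta}$ with $\theta\in(0,\infty]$. The value $\theta=\infty$ means $\tau=0$, so the usual sieve estimator is included. The effective number of lags of $b_{n,\tau}$ is
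\[
M=\min\{K,\tau^{-1/(2\lambda)}\}\asymp n^\mu,\qquad\mu=\min\{\kappa,\theta/(2\lambda)\}.
\]

To define the third estimator, take $q=\lceil\ln n\rceil$ consecutive blocks $I_1,\dots,I_q$ of length $r=\lfloor n/q\rfloor$ in $\{1,\dots,n\}$, and set $K=\lfloor r/2\rfloor$. For $0\le k\le K$, with $0/0=0$, let
\[
\hat\varrho_k=\hat\varrho_{-k}=\mathop{\rm median}_{g\le q}\ \frac{\sum_{t\in I_g}Y_tY_{t-k}}{\sum_{t\in I_g}Y_t^2}.
\]
The estimator solves the convex problem
\begin{equation}\label{E:robust}
\hat b_n=\arg\min_{b\in\mathbb R^K}\ \max_{1\le k\le K}\Big|\hat\varrho_k-\sum_{l=1}^Kb_l\hat\varrho_{k-l}\Big|+\sqrt{\frac{\ln n}{n}}\,|b|_\cE .
\end{equation}
It requires no knowledge of $B$ or of the distribution of the innovations.

\subsection{Uniform Consistency}

The first result says when the problem can be solved. The relevant condition is
\begin{equation}\label{E:tail}
\lim_{x\to\infty}x^2\ln x\,\Pr(|\ve_0|>x)=0 .
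\end{equation}

\begin{theorem}\label{T:any}\mbox{}
\begin{enumerate}
\item (Sufficiency) Under Condition \ref{C:model} and (\ref{E:tail}), $\hat b_n$ is uniformly consistent.
\item (Necessity) Suppose that the innovations are as in Conditions \ref{C:model} and \ref{C:kl} and that (\ref{E:tail}) fails. Let the $f_{n,t}$ be any measurable functions of $Y_{1-n},\dots,Y_{2n}$. For every $B>0$ there is a $\varphi\in\cE(B)$, with $|\varphi|_1\le1/2$, at which they are not uniformly consistent.
\item (Infinite Variance) The conclusion of Point 2 also holds for i.i.d.\ Student innovations with $p\in(1,2]$ degrees of freedom.
\end{enumerate}
\end{theorem}

Points 2 and 3 allow the forecasts to be nonlinear, to be updated at each date and to depend on the distribution of the innovations.

A finite variance is almost, but not quite, sufficient. It implies (\ref{E:tail}) if $x^2\Pr(|\ve_0|>x)$ is eventually decreasing, because the expression in (\ref{E:tail}) is then at most $2\int_{\sqrt x}^xu\Pr(|\ve_0|>u)du$. For a counterexample, add to a Gaussian an independent variable that takes each value $\pm e^{j^2}$, $j\ge1$, with probability $j^{-2}e^{-2j^2}$, and is zero otherwise. With these innovations, least squares is uniformly consistent for every autoregression of known finite order, but no method is uniformly consistent throughout the ellipsoid.

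We now turn to least squares. We say that the innovations have \emph{tail index} $p$ if $\Pr(|\ve_0|>x)\asymp x^{-p}$ as $x\to\infty$. Define $\varphi^\circ$ by
\[
\varphi^\circ_{2^j}=c\,2^{-j\lambda}/j\quad(j\ge1),\qquad\varphi^\circ_k=0\ \text{ for all other }k,
\]
where $c>0$ is small enough that $|\varphi^\circ|_1<1$ and $|\varphi^\circ|_\cE<B$.

\begin{theorem}\label{T:ls}
Suppose that Condition \ref{C:model} holds.
\begin{enumerate}
\item (Consistency of Penalized Estimator) If $\E|\ve_0|^p<\infty$ for some $p\in(2,3]$ and
\begin{equation}\label{E:window}
\frac1{p\lambda}<\mu<\min\Big\{1-\frac1p,\ p-2\Big\},
\end{equation}
then $b_{n,\tau}$ is uniformly consistent.
\item (Converse for Penalized Estimator) Suppose that the tail index is $p>2$. If $b_{n,\tau}$ is uniformly consistent at both $\varphi=0$ and $\varphi=\varphi^\circ$, then (\ref{E:window}) holds with weak inequalities.
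\item (Consistency of Constrained Estimator) If $\varphi\in\cE(B)$, $\kappa\ge1/(2\lambda+1)$ and $x^{2+1/\lambda}\Pr(|\ve_0|>x)\to0$, then $b_n$ is uniformly consistent.
\item (Converse for Constrained Estimator) If the tail index is $p\in(2,2+1/\lambda)$, then $b_n$ is not uniformly consistent at $\varphi^\circ$, for any $\kappa$.
\end{enumerate}
\end{theorem}

The three inequalities in (\ref{E:window}) correspond to three effects of the largest innovation, whose size is $n^{1/p}$. First, it passes through every lag, and so meets a coefficient whose bias is about $M^{-\lambda}$. Second, it is itself a response with leverage about $M/n$, so it moves its own fitted value by $n^{1/p}M/n$. Third, an innovation of size $M^{1/p}$ occurs within $M$ dates of it. The pair creates a spurious coefficient of size $(nM)^{1/p}/n$, which is then multiplied by $n^{1/p}$.

The constraint selects $\mu=1/(2\lambda+1)$, the value that balances squared bias and variance. Points 3 and 4 show that this is too small when $p<2+1/\lambda$. Since $2+1/\lambda<4$, Point 3 also shows that four moments are always enough, with no extra decay of the coefficients.

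\begin{corollary}\label{C:threshold}
Suppose that the innovations are as in Condition \ref{C:model}, with tail index $p>2$, and let
\[
p_\lambda=1+\max\Big\{\frac1\lambda,\ \sqrt{1+\frac1\lambda}\Big\}.
\]
\begin{enumerate}
\item If $p>p_\lambda$, then $b_{n,\tau}$ with $\tau\asymp n^{-2/p_\lambda}$ and any $\kappa\ge1/(\lambda p_\lambda)$ is uniformly consistent at every $\varphi$ satisfying Condition \ref{C:model}.
\item If $p<p_\lambda$, no choice of $(\kappa,\theta)$ has this property.
\end{enumerate}
\end{corollary}

\section{Example\label{S:example}}

Let the innovations be Student with $p>1$ degrees of freedom. Table \ref{Tab} evaluates the critical values of $p$. Each method is uniformly consistent throughout the ellipsoid above its critical value, and fails at some $\varphi$ below it. The two expressions in $p_\lambda$ cross at $\lambda=(\sqrt5-1)/2$.

\begin{table}[ht]
\centering
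\caption{Critical degrees of freedom for uniform consistency.}\label{Tab}
\medskip
\begin{tabular}{lcccc}
 & $\lambda\downarrow1/2$ & $\lambda=0.6$ & $\lambda=1$ & $\lambda=2$\\\hline
Best possible, attained by (\ref{E:robust}) & 2 & 2 & 2 & 2\\
Penalized, best $(\kappa,\theta)$ & 3 & 2.67 & 2.41 & 2.22\\
Constrained & 4 & 3.67 & 3 & 2.5
\end{tabular}
\end{table}

For instance, take $\lambda=1$, $p=2.5$ and $K=n$. The constrained estimator fails. The penalized estimator works for $\theta\in(0.8,1)$ and fails for $\theta\notin[0.8,1]$. At $p=2.3$ both fail, while (\ref{E:robust}) still works.

\section{Further Remarks\label{S:remarks}}

Sancetta (2017) obtains consistency under $|\cdot|_\cE$ when $\tau n^{1/2}\to\infty$, which here means $\theta<1/2$. By Point 2 of Theorem \ref{T:ls}, such penalties cannot give uniform consistency throughout the ellipsoid unless $p>4$. Heavier tails call for a smaller penalty. The vector $\varphi^\circ$ also shows that elements of $\cE$ need not decay at the rate stated in Lemma 1 of that paper. Our proofs use only $|b_k|\le k^{-\lambda}|b|_\cE$.

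Theorem \ref{T:ls} locates the critical tail indices but does not settle the boundary cases. It does not give the full range of admissible $\mu$ when $p>3$. Apart from the multiplier of the constrained problem, it does not cover data dependent penalties.

\section{Proofs\label{S:proofs}}

When the variance is finite we set $\E\ve_0^2=1$, as rescaling only multiplies $\tau$ by a constant. Write $Y_t=\sum_{u\ge0}\psi_u\ve_{t-u}$ and $\gamma_k=\E Y_0Y_k$. The Sobolev space of order $\lambda>1/2$ on the circle is an algebra, and it contains the reciprocals of its nonvanishing elements. Hence, with $*$ denoting convolution,
\[
\sum_{k\ge1}k^{2\lambda}(\psi_k^2+\gamma_k^2)<\infty,\qquad|\delta|_1+|\psi*\delta|_\cE\lesssim|\delta|_\cE .
\]
Note that $X_t(\delta)=\sum_{k\ge1}(\psi*\delta)_k\ve_{t-k}$. The eigenvalues of $\Gamma=(\gamma_{k-l})_{k,l\le K}$ are bounded away from zero and infinity, because the spectral density is.

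Throughout, $\beta=(\varphi_1,\dots,\varphi_K)$, $e_k$ is the $k^{th}$ unit vector and $\|\cdot\|$ is the operator norm. The $L_q$ norm is $\|\cdot\|_q$, and $\max_t$ is over $1\le t\le2n$. The symbols $\tilde O$ and $\tilde O_p$ ignore powers of $\ln n$.

We start with three lemmas that are used for both theorems. The first reduces uniform consistency to a bound in the maximum norm, however the estimator depends on the data.

\begin{lemma}\label{L:sup}
Suppose that Condition \ref{C:model} holds, $\eta=\eta_n\lesssim n^{-c}$ for some $c>0$, and $n\Pr(\eta|\ve_0|>\epsilon)\to0$ for every $\epsilon>0$. If the random vectors $\delta=\delta_n$ satisfy $|\delta|_\infty=O_p(\eta)$ and $|\delta|_\cE=O_p(1)$, then $\max_t|X_t(\delta)|=o_p(1)$.
\end{lemma}

\begin{proof}
Let $d=\psi*\delta$. It is enough to work on the event where $|d|_\infty\le C\eta$ and $|d|_\cE\le C$, for fixed $C$. For $\epsilon>0$ define
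\[
\xi_{tk}=\min\big\{C\min(\eta,k^{-\lambda})|\ve_{t-k}|,\ \epsilon^{-1}k^{-2\lambda}\ve_{t-k}^2\big\}.
\]
Then $|d_k\ve_{t-k}|\le\epsilon k^{2\lambda}d_k^2+\xi_{tk}$, so that $|X_t(\delta)|\le\epsilon C^2+\sum_k\xi_{tk}$. Moreover,
\[
\max_t\sup_k\xi_{tk}\le C\eta\max_{-n<i\le2n}|\ve_i|+C\sup_{i\ge n}i^{-\lambda}|\ve_{-i}|=o_p(1),
\]
by the assumption on $\eta$ and because $\sum_ii^{-2\lambda}\ve_{-i}^2<\infty$ almost surely.

For each $t$ the $\xi_{tk}$ are independent. Their means add up to
\[
m\le\sum_k\min\{C\eta,\epsilon^{-1}k^{-2\lambda}\}=O(n^{-c'}),\qquad c'=c\{1-1/(2\lambda)\}.
\]
With $J=2/c'$, Chernoff's bound gives
\[
\Pr\Big(\sum_k\xi_{tk}1\{\xi_{tk}\le\epsilon/J\}>\epsilon\Big)\le(em/\epsilon)^J=O(n^{-2}).
\]
A union bound over $t$ completes the proof, since $\epsilon$ is arbitrary.
\end{proof}

The next lemma lets us insert one large innovation. Let $I$ be a finite set of dates and $x$ a level such that $|I|\Pr(|\ve_0|>x)\ge1$. Draw $S$ uniformly from $I$, and draw $\zeta$ from the law of $\ve_0$ given $|\ve_0|>x$, independently of each other and of $\ve=(\ve_t)$. Let $\ve^*$ be $\ve$ with $\ve_S$ replaced by $\zeta$. We call this \emph{planting in $I$}, and mark with a star any quantity computed from $\ve^*$.

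\begin{lemma}\label{L:plant}
For every measurable set $F$, $\Pr(\ve^*\in F)^2\le2\Pr(\ve\in F)$. In particular, $o_p$ and $O_p$ bounds for functions of $\ve$ also hold for the same functions of $\ve^*$.
\end{lemma}

\begin{proof}
The density of the law of $\ve^*$ with respect to that of $\ve$ is $\sum_{t\in I}1\{|\ve_t|>x\}/\{|I|\Pr(|\ve_0|>x)\}$. Its second moment is at most two. Apply the Cauchy--Schwarz inequality.
\end{proof}

The third lemma is a variant of the theorem of Jaffard (1990).

\begin{lemma}\label{L:inverse}
Let $H$ be a finite symmetric matrix with eigenvalues at least $c>0$ and with $|H_{kl}|\le|\gamma_{k-l}|$ for $k\ne l$. The absolute row sums of $H^{-1}$ are bounded by a constant that does not depend on the dimension.
\end{lemma}

\begin{proof}
Fix $\alpha\in(1/2,\min\{\lambda,1\})$. Let $v=H^{-1}e_j$, and let $D$ be diagonal with entries $(1+|k-j|)^\alpha$. Then $|v|_2\le1/c$, $|v|_1\lesssim|Dv|_2$ and $HDv=e_j+(HD-DH)v$. The entries of $HD-DH$ are at most $|\gamma_{k-l}||k-l|^\alpha$ in absolute value. Separate those with $|k-l|\le L$ from the others and use Young's inequality:
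\[
c|Dv|_2\le1+L^\alpha|\gamma|_1|v|_2+CL^{\alpha-\lambda}|v|_1 .
\]
For a large fixed $L$, the last term is at most $c|Dv|_2/2$. Hence $|v|_1\lesssim1$.
\end{proof}

\subsection{Proof of Theorem \ref{T:any}}

\subsubsection{Sufficiency}

Let $\eta=(\ln n/n)^{1/2}$ and $\varrho_k=\gamma_k/\gamma_0$.

\begin{lemma}\label{L:mom}
Under Condition \ref{C:model}, $\max_{0\le k\le K}|\hat\varrho_k-\varrho_k|=O_p(\eta)$.
\end{lemma}

\begin{proof}
Put $c_{gk}=r^{-1}\sum_{t\in I_g}Y_tY_{t-k}$ and $\sigma_g^2=r^{-1}\sum_{t\in I_g}\ve_t^2$. Expand
\[
c_{gk}=\sum_{u,v\ge0}\psi_u\psi_v\ \frac1r\sum_{t\in I_g}\ve_{t-u}\ve_{t-k-v}.
\]
If $u\ne k+v$, the average has $L_2$ norm $r^{-1/2}$. If $u=k+v$, its $L_1$ distance from $\sigma_g^2$ is at most $2\min\{1,u/r\}\le2(u/r)^{1/2}$. Since $u^{1/2}|\psi_u|$ is bounded,
\begin{equation}\label{E:block}
\E|c_{gk}-\sigma_g^2\gamma_k|\lesssim r^{-1/2}\quad\text{uniformly in }g,k .
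\end{equation}

Define $c'_{gk}$ in the same way from $Y_t'=\sum_{u\le r/2}\psi_u\ve_{t-u}$. As $\|Y_t-Y_t'\|_2\lesssim r^{-\lambda}$, the bound (\ref{E:block}) also holds for $c'_{gk}$. The Cauchy--Schwarz inequality, with sums extended to the whole sample, gives $\max_{g,k}|c_{gk}-c'_{gk}|=O_p(qr^{-\lambda})=o_p(r^{-1/2})$.

Call block $g$ bad for $k$ if $\sigma_g^2<1/2$, or if $|c'_{gl}-\sigma_g^2\gamma_l|>Cr^{-1/2}$ for $l=0$ or $l=k$. Given $\pi>0$, this has probability at most $\pi$ once $C$ and $n$ are large. These events are independent over blocks of the same parity. Any $q/2$ blocks include $q/4$ of the same parity. Hence the probability that at least half of the blocks are bad for $k$ is at most $2^q\pi^{q/4}$, which is below $n^{-2}$ for small $\pi$. On the other blocks, $c_{gk}/c_{g0}=\varrho_k+O_p(r^{-1/2})$ uniformly. Take a union bound over $k$ and note that $r^{-1/2}\asymp\eta$.
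\end{proof}

By the Yule--Walker equations, $\varrho_k-\sum_l\beta_l\varrho_{k-l}=\sum_{l>K}\varphi_l\varrho_{k-l}=O(K^{-\lambda})=O(\eta)$, uniformly in $k\ge1$. By Lemma \ref{L:mom}, the objective in (\ref{E:robust}) is $O_p(\eta)$ at $\beta$, and therefore at $\hat b_n$. In particular $|\hat b_n|_1\lesssim|\hat b_n|_\cE=O_p(1)$. A second use of Lemma \ref{L:mom} gives $|\Gamma(\hat b_n-\beta)|_\infty=O_p(\eta)$. By Lemma \ref{L:inverse}, $|\hat b_n-\varphi|_\infty=O_p(\eta)$. Finally, (\ref{E:tail}) implies $n\Pr(\eta|\ve_0|>\epsilon)\to0$, so Lemma \ref{L:sup} proves Point 1.

\subsubsection{Necessity}

We prove Points 2 and 3 together. In both cases there are an even convex function $\Phi\ge\mathrm{KL}$, levels $x_j\uparrow\infty$ and integers $n_j\ge x_j$ such that, for $\epsilon\in(0,1)$,
\begin{equation}\label{E:levels}
n_j\Pr(|\ve_0|>x_j)\ge1,\qquad\limsup_j\frac{n_j\,\E\Phi(8\epsilon\ve_0/x_j)}{\ln x_j}\lesssim\epsilon^2 .
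\end{equation}
For Point 2, choose $x_j$ with $x_j^2\ln x_j\Pr(|\ve_0|>x_j)\ge c>0$, and take $n_j=\lceil c^{-1}x_j^2\ln x_j\rceil$ and $\Phi(h)=Ch^2$. For Point 3, the first two derivatives of $\ln f$ are bounded, so we can take $\Phi(h)=C(\sqrt{1+h^2}-1)$. As $a\downarrow0$, $\E\Phi(a\ve_0)$ is $O(a^p)$ if $p<2$ and $O(a^2\ln(1/a))$ if $p=2$. Hence $n_j=\lceil Cx_j^p\rceil$ works for large $C$.

Pass to a subsequence such that $\sum_jx_j^{-1/2}\le\min\{B,1/2\}$ and $\sum_{i>j}x_i^{-1}\le n_j^{-2}$. Let $\eta_j=\epsilon/x_j$ and $J_j=\lfloor x_j^{1/(2\lambda)}\rfloor$. Draw independent $U_j$, uniform on $\{1,\dots,J_j\}$, and set
\[
\varphi=\sum_j\eta_je_{U_j}.
\]
Every realization satisfies $|\varphi|_1\le|\varphi|_\cE\le\min\{B,1/2\}$, and so $|\psi|_1\le2$. Suppose that the forecasts are uniformly consistent at every realization. By dominated convergence, they remain so when $\varphi$ is random. Fix a large $j$ and drop the subscript from $n_j,x_j,\eta_j,J_j$. We bound from both sides the probability of recovering $U_j$ from the data and the other $U_i$.

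For $l\le J$, let $g_t^{(l)}=\sum_{i<j}\eta_iY_{t-U_i}+\eta Y_{t-l}$. Let $\hat U$ minimize $\max_t|f_{n,t}-g_t^{(l)}|$ over $l$. Since $\E\max_t|g_t^{(U_j)}-X_t(\varphi)|\lesssim1/n$, this criterion is $o_p(1)$ at $l=U_j$. Consider the event
\[
\Omega=\big\{\text{for some }1\le s\le n,\ |Y_s-Y_{s-h}|\ge x/2\text{ for all }1\le h\le J\big\}.
\]
On $\Omega$, any two candidates $k<l$ satisfy $|g_t^{(k)}-g_t^{(l)}|\ge\epsilon/2$ at $t=s+k$. Plant in $\{1,\dots,n\}$ at level $x$. Then $Y_S^*=\zeta+X_S(\varphi)$, and earlier values are unchanged. By Markov's inequality, $X_S(\varphi),Y_{S-1},\dots,Y_{S-J}$ are all at most $x/4$ in absolute value with probability $1-O(J/x)\to1$. Lemma \ref{L:plant} gives $\Pr(\Omega)\ge1/2-o(1)$. Therefore
\begin{equation}\label{E:decode}
\liminf_j\Pr(\hat U=U_j)\ge1/2 .
\end{equation}

For the opposite bound, condition on the other $U_i$. Let $\varphi^{(l)}$, $\psi^{(l)}$ and $Y^{(l)}$ correspond to $U_j=l$. Reveal also $(\ve_t)_{t\le-n}$, whose law does not depend on $l$. Under hypothesis $l$, the conditional density of $Y_t$ given the past, for $t>-n$, is $f$ shifted by
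\[
m_t^{(l)}=\sum_{i<t+n}\varphi_i^{(l)}Y_{t-i}+\sum_{i\ge t+n}\varphi_i^{(l)}Y^{(l)}_{t-i}.
\]
We have $|\varphi^{(k)}-\varphi^{(l)}|_1\le2\eta$, and hence $|\psi^{(k)}-\psi^{(l)}|_1\le8\eta$. So, under hypothesis $k$, $m_t^{(l)}-m_t^{(k)}$ is a linear combination of innovations whose coefficients have $\ell_1$ norm at most $2\eta\cdot2+8\eta/2=8\eta$. By the chain rule and Jensen's inequality, the Kullback--Leibler divergence between any two hypotheses is at most $3n\E\Phi(8\eta\ve_0)$. Fano's inequality gives
\[
\Pr(\hat U=U_j)\le\frac{3n\E\Phi(8\eta\ve_0)+\ln2}{\ln J}.
\]
By (\ref{E:levels}), the upper limit is $O(\epsilon^2)$. This contradicts (\ref{E:decode}) for small $\epsilon$.

\subsection{Proof of Theorem \ref{T:ls}}

Let $x_t=(Y_{t-1},\dots,Y_{t-K})^T$, let $X$ have rows $x_1^T,\dots,x_n^T$, and define
\[
\hat\Gamma=\frac{X^TX}n,\qquad s=\frac1n\sum_{t=1}^n\ve_tx_t,\qquad\hat\sigma^2=\frac1n\sum_{t=1}^n\ve_t^2,\qquad E=\hat\Gamma-\hat\sigma^2\Gamma .
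\]
Let $\Lambda$ and $W$ be diagonal with entries $k^\lambda$ and $w_k=1/(1+\tau k^{2\lambda})$, $k\le K$. Then $\sum_kw_k\asymp M$, and $w_k\ge1/2$ for $k\le M$. Put $\tilde x_t=W^{1/2}x_t$, $\tilde s=W^{1/2}s$, $T=W^{1/2}\Gamma W^{1/2}$ and $\bar H(v)=vT+I-W$. Then
\[
H:=W^{1/2}(\hat\Gamma+\tau\Lambda^2)W^{1/2}=\bar H(\hat\sigma^2)+W^{1/2}EW^{1/2}.
\]
For $v$ near one, the eigenvalues of $\bar H(v)$ are bounded away from zero and infinity. Also $\E s_k^2=\gamma_0/n$, so that $|\tilde s|_2=O_p(\sqrt{M/n})$.

We use four standard inequalities.
\begin{enumerate}
\item[(a)] Consider a form of degree two or three in the $\ve_i$, with coefficients in a normed space and no repeated index in any term. Its expected norm is at most a constant times that of the form in which each factor comes from its own independent copy of $\ve$ (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1).
\item[(b)] The expected maximum modulus of $2n$ cubic forms in independent random signs is at most $C(\ln n)^{3/2}$ times their largest $L_2$ norm. This follows from hypercontractivity (ibid., Section 3.2).
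\item[(c)] Independent centered $L\times L$ matrices satisfy $\E\|\sum_jB_j\|\lesssim\{\ln(2L)\sum_j\E\|B_j\|^2\}^{1/2}$ (symmetrization and Tropp, 2015, Theorem 4.1.1).
\item[(d)] $\E\sup_\omega|\sum_{t=1}^L\ve_te^{it\omega}|^2\lesssim L\ln(2L)$ (symmetrization and the Salem--Zygmund inequality, Kahane, 1985, Chapter 6).
\end{enumerate}

\subsubsection{Consistency}

\begin{lemma}\label{L:gram}
Under Condition \ref{C:model}, $\E\|W^{1/2}EW^{1/2}\|=\tilde O(\sqrt{M/n})$. Hence $\|H\|$ and $\|H^{-1}\|$ are $O_p(1)$ if $\mu<1$.
\end{lemma}

\begin{proof}
Let $E_L$ be the leading $L\times L$ block of $E$, and let $C_{ij}=n^{-1}\sum_{t=1}^n\ve_{t-i}\ve_{t-j}$. Then
\[
E_L=\sum_{u,v\ge0}\psi_u\psi_v\big(C_{u+k,v+l}-C_{00}1\{u+k=v+l\}\big)_{k,l\le L}.
\]
For given $u,v$, the entries with $u+k=v+l$ lie on one diagonal, and they exist only if $|u-v|<L$. By telescoping, $\E\max_{i\le R}|C_{ii}-C_{00}|\le2R/n$. The contribution of these entries to $\E\|E_L\|$ is therefore at most
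\[
\frac2n\sum_{|u-v|<L}|\psi_u\psi_v|(L+\min\{u,v\})\lesssim\frac Ln\Big(|\psi|_1^2+\sum_uu\psi_u^2\Big)\lesssim\frac Ln .
\]

Apply (a) to the remaining entries. Deleting one diagonal at most doubles the norm of a matrix. So it is enough to bound $n^{-1}\E\|Z^TZ'\|$, where $Z$ and $Z'$ are independent copies of $(\ve_{t-k})_{t\le n,k\le L}$. Divide the rows into $O(n/L)$ consecutive groups of length $L$, the last possibly shorter, so that $Z^TZ'=\sum_jZ_j^TZ_j'$. The summands are centered, and those of the same parity are independent. Each $Z_j$ is a Toeplitz matrix, so $\E\|Z_j\|^2\lesssim L\ln(2L)$ by (d). Now (c) gives $\E\|E_L\|\lesssim\sqrt{L/n}\,(\ln n)^{3/2}$.

Finally, $W^{1/2}=\sum_Lc_L\Pi_L$, where $\Pi_L$ projects on the first $L$ coordinates, $c_L=\sqrt{w_L}-\sqrt{w_{L+1}}\ge0$ and $w_{K+1}=0$. As $\sum_Lc_L\le1$, we have $\|W^{1/2}EW^{1/2}\|\le2\sum_Lc_L\|E_L\|$. Summation by parts gives $\sum_Lc_L\sqrt L\le\sum_L\sqrt{w_L/L}\lesssim\sqrt{M\ln n}$.
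\end{proof}

The next lemma controls the leading stochastic term at all dates, including those used in the estimation.

\begin{lemma}\label{L:cubic}
Suppose that Condition \ref{C:model} holds, $\E|\ve_0|^p<\infty$ with $p\in(2,3]$, and $M\lesssim n^{2/p}$. Then $\E\max_t|\tilde x_t|_2=\tilde O(n^{1/p})$. Uniformly over nonrandom symmetric matrices $P$ with absolute row sums at most one,
\[
\E\max_t|\tilde x_t^TP\tilde s|=\tilde O\Big(n^{1/p-1}\big\{\sqrt n+M+(nM)^{1/p}\big\}\Big).
\]
\end{lemma}

\begin{proof}
We first record a maximal inequality. For finitely many nonnegative functions $g_{ti}$, let $V=\max_t\sum_ig_{ti}(\ve_i)$, $G=\max_{t,i}g_{ti}(\ve_i)$ and $m=\max_t\sum_i\E g_{ti}(\ve_i)$. For $q\in\{1,2\}$, symmetrization and Hoeffding's inequality give $\|V\|_q\le m+C\sqrt{\ln n}\,\|\sqrt{VG}\|_q$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{E:max}
\|V\|_q\lesssim m+\|G\|_q\ln n .
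\end{equation}

Expand $x_t$ and $s$ by the moving average representation. Since $\psi$ is summable, it is enough to bound $n^{-1}\E\max_t|F_t|$ uniformly in $u,v\ge0$, where
\[
F_t=\sum_{k,l\le K}\sum_{j=1}^nP_{kl}\sqrt{w_kw_l}\ \ve_{t-u-k}\,\ve_j\,\ve_{j-v-l}.
\]
Let $a_k=\max\{\sqrt{w_k},\sum_l|P_{kl}|\sqrt{w_l}\}$. Then $a_k\le1$, and $\sum_ka_k^2\lesssim M$ by Schur's test. With $\xi_{tk}=a_k|\ve_{t-u-k}|$, define
\[
V_0=\max_t\sum_k\xi_{tk}^2,\quad V_1=\max_t\sum_k\xi_{tk}^21\{\xi_{tk}^2\le M\},\quad V_2=\max_t\sum_k\xi_{tk}1\{\xi_{tk}^2>M\}.
\]
The sums have means $O(M)$, $O(M)$ and $O(\sqrt M)$. The maximum of $O(n)$ absolute innovations has $L_2$ norm $O(n^{1/p})$. Thus (\ref{E:max}) gives
\[
\E V_0=\tilde O(n^{2/p}),\qquad\|V_1\|_2=\tilde O(M),\qquad\|V_2\|_2=\tilde O(n^{1/p}).
\]
The bound on $V_0$ proves the first statement.

Consider the terms of $F_t$ with three distinct indices. Apply (a), symmetrize each of the three copies $\ve,\ve',\ve''$, and apply (b) conditionally on them. Since $\sum_lP_{kl}^2\le1$, the expected maximum of this part is at most
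\[
C(\ln n)^{3/2}\,\E\big(V_0\max_lw_lS_l\big)^{1/2},\qquad S_l=\sum_{j=1}^n(\ve'_j\ve''_{j-v-l})^2 .
\]
The inequality of von Bahr and Esseen (1965) gives $\E|S_l-n|^{p/2}\lesssim n$. Hence
\[
\E\max_lw_lS_l\le n+\Big(\sum_lw_l^{p/2}\E|S_l-n|^{p/2}\Big)^{2/p}\lesssim n+(nM)^{2/p},
\]
and this part is $\tilde O(n^{1/p}\{\sqrt n+(nM)^{1/p}\})$.

In the other terms, $t-u-k$ equals $j$ or $j-v-l$. There are at most two such $j$ for each $(k,l)$. Let
\[
Q_1=\max_{j,l}\max\{|\ve_j|,|\ve_{j-v-l}|\},\qquad Q_2=\max_{j,l}\sqrt{w_l}\,|\ve_j\ve_{j-v-l}|.
\]
Bounding maxima by sums of $p^{th}$ powers gives $\|Q_1\|_2\lesssim n^{1/p}$ and $\|Q_2\|_2\lesssim(nM)^{1/p}$. For each $k$, the absolute values of these terms add up to at most $2\min\{Q_1\xi_{tk}^2,Q_2\xi_{tk}\}$. Their total is therefore at most $2(Q_1V_1+Q_2V_2)$, whose mean is $\tilde O(n^{1/p}\{M+(nM)^{1/p}\})$.
\end{proof}

We now prove Point 1. Let $R=(X_t(\varphi-\beta))_{t\le n}$, so that $\E|R|_2^2/n\lesssim|\varphi-\beta|_2^2\lesssim K^{-2\lambda}$. The first order conditions for $b=b_{n,\tau}$ are
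\begin{equation}\label{E:foc}
\tau\Lambda^2b=s+n^{-1}X^TR-\hat\Gamma(b-\beta).
\end{equation}
In terms of $z=W^{-1/2}(b-\beta)$, they read $Hz=\tilde s+h$ with $h=W^{1/2}(n^{-1}X^TR-\tau\Lambda^2\beta)$. Note that $\|XW^{1/2}\|^2\le n\|H\|$ and $w_k\tau^2k^{4\lambda}\le\tau k^{2\lambda}$. By Lemma \ref{L:gram}, for any $\mu<1$,
\begin{equation}\label{E:z}
|h|_2=O_p(M^{-\lambda}),\qquad|z|_2=O_p\big(M^{-\lambda}+\sqrt{M/n}\big).
\end{equation}
If $\varphi=0$, then $h=0$ and the term $M^{-\lambda}$ is absent.

Under (\ref{E:window}), $\mu<1-1/p\le2/p$, so Lemma \ref{L:cubic} applies. With Lemma \ref{L:gram}, it gives, uniformly in $t$,
\[
X_t(b-\beta)=\tilde x_t^Tz=\tilde x_t^T\bar H(\hat\sigma^2)^{-1}\tilde s+\tilde O_p\big(n^{1/p}\{M^{-\lambda}+M/n\}\big).
\]
Let $P_0=\bar H(1)^{-1}$ and $P_j=(P_0T)^jP_0$. These matrices are symmetric and nonrandom. By Lemma \ref{L:inverse}, their absolute row sums are at most $C^{j+1}$. With probability going to one, $|1-\hat\sigma^2|\le1/(2C)$, and then $\bar H(\hat\sigma^2)^{-1}=\sum_{j\ge0}(1-\hat\sigma^2)^jP_j$. Applying Lemma \ref{L:cubic} to each term of $\sum_j(2C)^{-j}\max_t|\tilde x_t^TP_j\tilde s|$, we obtain
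\[
\max_t|X_t(b-\beta)|=\tilde O_p\Big(n^{1/p}\Big\{M^{-\lambda}+\frac Mn+\frac{(nM)^{1/p}}n+\frac1{\sqrt n}\Big\}\Big).
\]
This is $o_p(1)$ under (\ref{E:window}). Also $\max_t|X_t(\varphi-\beta)|=o_p(1)$, by Lemma \ref{L:sup} with $\eta=K^{-\lambda}$. This proves Point 1.

For Point 3, define $W$ and $H$ using the auxiliary value $\tau=n^{-2\lambda/(2\lambda+1)}$. Then $\mu=1/(2\lambda+1)$ and $M^{-\lambda}\asymp\sqrt{M/n}$. Let $z=W^{-1/2}(b_n-\beta)$. Since $\beta$ is feasible, comparing the sums of squares at $b_n$ and $\beta$ gives
\[
n^{-1}|X(b_n-\beta)|_2^2\le4s^T(b_n-\beta)+4n^{-1}|R|_2^2 .
\]
Hence $z^THz\le4|\tilde s|_2|z|_2+4n^{-1}|R|_2^2+4\tau B^2$. By Lemma \ref{L:gram}, the bound on $z$ in (\ref{E:z}) holds for $b_n$ as well. Thus $|b_n-\varphi|_\infty=O_p(\eta)$ with $\eta=n^{-\lambda/(2\lambda+1)}$, while $|b_n-\varphi|_\cE\le2B$. The tail condition in Point 3 is the one that Lemma \ref{L:sup} requires for this $\eta$.

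\subsubsection{Converse Results}

From now on the tail index is $p>2$. We plant in sets with $|I|\asymp n$, at level $cn^{1/p}$ for small $c$. The change $A=\zeta-\ve_S$ is then $O_p(n^{1/p})$, and $|A|\ge cn^{1/p}/2$ with probability going to one.

\begin{lemma}\label{L:nec}
Any uniformly consistent estimator $b$ satisfies
\begin{equation}\label{E:nec}
\max_{k\le n/2}|b_k-\varphi_k|=o_p(n^{-1/p}).
\end{equation}
Moreover, for any $k=k_n\le K$, $(n/k)\sum_{l\le k}s_l^2$ does not converge to zero in probability.
\end{lemma}

\begin{proof}
Plant in $(n,3n/2]$. The estimator is unchanged, and $X_{S+k}(b-\varphi)$ changes by $Ad_k$, where $d=\psi*(b-\varphi)$. By Lemma \ref{L:plant}, $\max_{k\le n/2}|Ad_k|=o_p(1)$. Since $b-\varphi=d-\varphi*d$, we obtain (\ref{E:nec}).

The second quantity has mean $\gamma_0$. By Burkholder's inequality it is bounded in $L_{q/2}$ for $q\in(2,p)$, so it is uniformly integrable.
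\end{proof}

In Steps 1--3, $\varphi=0$ and $b=b_{n,\tau}$ is assumed uniformly consistent. Write $y=(\ve_1,\dots,\ve_n)^T$.

\paragraph{Step 1: $\mu<1$.}
Suppose that $\mu=1$, so that $K\asymp n$ and $\tau K^{2\lambda}\lesssim1$. Let $G=\hat\Gamma+\tau\Lambda^2$. Then
\[
\frac{y^TXb}n=s^Tb=\max_v\{2s^Tv-v^TGv\}\ge\frac{|s|_2^4}{s^TGs}.
\]
The left side is $o_p(1)$ because $|Xb|_\infty=o_p(1)$. If $s^TGs=O_p(1)$, it follows that $|s|_2=o_p(1)$, which contradicts Lemma \ref{L:nec}. As $|s|_2=O_p(1)$, it remains to show that $|Xs|_2^2=O_p(n)$. We have
\[
(Xs)_t=\frac1n\sum_{k\le K}\sum_{j=1}^n\ve_{t-k}\ve_j\ve_{j-k}.
\]
The sum of the terms with distinct indices has second moment at most six, since each set of three indices occurs at most six times. The other terms have $j=t$ or $j=t-k$. With $V=n^{-1}\sum_{|i|\le n}\ve_i^2$, they are bounded by $V|\ve_t|+n^{-1}\sum_{1\le j<t}\ve_j^2|\ve_{2j-t}|$. The Euclidean norm of this bound over $t\le n$ is at most $2V\sqrt{nV}=O_p(\sqrt n)$.

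\paragraph{Step 2: $\mu\le1-1/p$.}
Plant in $[1,n/2]$. Then $y^*=y+Ae_S$ and $X^*=X+AD$, where $D_{tk}=1\{t-k=S\}$. Subtracting the two sets of first order conditions gives
\[
(\hat\Gamma^*+\tau\Lambda^2)(b^*-b)=\frac An\big\{x_S+D^Ty-D^TXb-AD^TDb-X^TDb\big\}.
\]
We claim that the last three terms in braces, multiplied by $W^{1/2}$, have Euclidean norm $o_p(\sqrt M)$. For the first, use $|Xb|_\infty=o_p(1)$. For the second, $|A||b|_2=O_p(n^{1/p}\sqrt{M/n})$ by (\ref{E:z}). For the third, $(X^TDb)_l=\sum_{k\le n-S}\ve_{S+k-l}b_k$. Averaging over $S$, and using Parseval's identity and (d),
\[
\E\big[|W^{1/2}X^TDb|_2^2\,\big|\,\ve\big]\lesssim\frac{|b|_2^2}n\sum_lw_l\sup_\omega\Big|\sum_{t=1}^n\ve_{t-l}e^{it\omega}\Big|^2=O_p\Big(\frac{M^2\ln n}n\Big)=o_p(M).
\]

Because $S$ is independent of $\ve$, the law of large numbers gives $|\tilde x_S|_2^2=(1+o_p(1))\sum_kw_k$. The entries of $D^Ty$ are $\ve_{S+k}1\{S+k\le n\}$. Second moments show that both $|W^{1/2}D^Ty|_2$ and $x_S^TWD^Ty$ are $O_p(\sqrt M)$. By Lemmas \ref{L:plant} and \ref{L:gram}, $\|H^*-I\|=o_p(1)$. Therefore
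\[
x_S^Tb^*-x_S^Tb=\frac An(1+o_p(1))\sum_kw_k .
\]
Since $x_S^*=x_S$, both terms on the left are fitted values, and so are $o_p(1)$. Hence $n^{1/p}M/n\to0$.

\paragraph{Step 3: $\mu\le p-2$.}
By (\ref{E:foc}), $s_k=(\hat\sigma^2+\tau k^{2\lambda})b_k+(Eb)_k$. Lemma \ref{L:gram} and (\ref{E:z}) give $\max_{k\le M}|(Eb)_k|=\tilde O_p(M/n)$. By (\ref{E:nec}) and Step 2,
\[
\max_{k\le M}|s_k|=\tilde O_p(n^{-1/p}).
\]
With the planting of Step 2, the same bound holds for $s^*$. However, $s_k^*-s_k=A(\ve_{S-k}+\ve_{S+k})/n$ for $k\le M$. The sums in parentheses are i.i.d.\ with tail index $p$, so their maximum modulus exceeds $M^{1/p}$ with probability bounded away from zero. Hence $n^{1/p-1}M^{1/p}=\tilde O(n^{-1/p})$, which is the claim.

\paragraph{Step 4: The bias.}
Now let $\varphi=\varphi^\circ$. We treat two cases together. In the first, $b=b_{n,\tau}$ with $\mu<1/(p\lambda)$ and $\mu\le1-1/p$. In the second, $b=b_n$ and $p<2+1/\lambda$. There we set $\mu=1/(2\lambda+1)$, which satisfies the same two inequalities. We assume that $b$ is uniformly consistent and derive a contradiction. With Steps 1--3, this proves Points 2 and 4.

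By the form of $\varphi^\circ$ and (\ref{E:nec}),
\[
K^{-\lambda}/\ln K\asymp|\varphi-\beta|_2\asymp|\varphi-\beta|_\infty=o(n^{-1/p}).
\]
Thus $\kappa\ge1/(p\lambda)>\mu$. The bound on $z$ in (\ref{E:z}) therefore holds in both cases, with the auxiliary $W$ in the second. Also (\ref{E:foc}) holds with a multiplier $\hat\tau\ge0$ in place of $\tau$. In the first case $\hat\tau=\tau\asymp M^{-2\lambda}$, and in the second $\hat\tau$ is the Lagrange multiplier.

Choose $\nu>\mu$ such that $\lambda(2\nu-\mu)<1/p$, and let $k\asymp n^\nu$ be a power of two. Then $k=o(K)$ and $\varphi_k\asymp n^{-\lambda\nu}/\ln n$. By (\ref{E:nec}), $b_k/\varphi_k\to1$ in probability. The $k^{th}$ equation in (\ref{E:foc}) is
\[
\hat\tau k^{2\lambda}b_k=s_k+n^{-1}(X^TR)_k-\hat\sigma^2\{\Gamma(b-\beta)\}_k-\{E(b-\beta)\}_k .
\]
The first two terms on the right are $O_p(n^{-1/2}+|\varphi-\beta|_2)$. Splitting the third at lag $n/2$ bounds it by $O_p(1)\{\max_{l\le n/2}|b_l-\varphi_l|+n^{-\lambda}|b-\beta|_2\}$. All three are $o_p(n^{-1/p})$. The fourth is at most
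\[
w_k^{-1/2}\|W^{1/2}EW^{1/2}\|\,|z|_2=\tilde O_p\big((k/M)^\lambda\{n^{-1/2}+M/n\}\big)=\tilde O_p\big(n^{\lambda(\nu-\mu)-1/p}\big).
\]
By the choice of $\nu$, every term is $o_p(\varphi_k)$. Hence $\hat\tau=o_p(k^{-2\lambda})$. In the first case this is already a contradiction, since $k/M\to\infty$.

In the second case, use the first $k$ equations in (\ref{E:foc}). The leading $k\times k$ block of $\hat\Gamma$ has norm $O_p(1)$, by the bound on $E_k$ in the proof of Lemma \ref{L:gram}. Therefore
\[
\Big(\sum_{l\le k}s_l^2\Big)^{1/2}\le\hat\tau k^\lambda B+O_p(n^{-1/2})\,|X(b-\beta)-R|_2=O_p(\sqrt{M/n})=o_p(\sqrt{k/n}).
\]
This contradicts Lemma \ref{L:nec}.

\subsection{Proof of Corollary \ref{C:threshold}}

The inequality $1/(p\lambda)\le1-1/p$ is equivalent to $p\ge1+1/\lambda$. The inequality $1/(p\lambda)\le p-2$ is equivalent to $p\ge1+\sqrt{1+1/\lambda}$. Hence Point 2 follows from Point 2 of Theorem \ref{T:ls}.

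For Point 1, the stated choice gives $\mu=1/(\lambda p_\lambda)$, which satisfies (\ref{E:window}) at $p_\lambda$ with weak inequalities. Since $2<p_\lambda<3$, we can pick $p'\in(p_\lambda,\min\{p,3\})$. The inequalities are strict at $p'$, and $\E|\ve_0|^{p'}<\infty$. Apply Point 1 of Theorem \ref{T:ls}.

\begin{thebibliography}{99}
\bibitem{AW} Anderson, T.W. and A.M. Walker (1964) On the Asymptotic Distribution of the Autocorrelations of a Sample from a Linear Stochastic Process. Annals of Mathematical Statistics 35, 1296--1303.
\bibitem{CGT} Cavaliere, G., I. Georgiev and A.M.R. Taylor (2016) Sieve-Based Inference for Infinite-Variance Linear Processes. Annals of Statistics 44, 1467--1494.
\bibitem{PG} de la Pe\~na, V.H. and E. Gin\'e (1999) Decoupling: From Dependence to Independence. New York: Springer.
\bibitem{GZ} Goldenshluger, A. and A. Zeevi (2001) Nonasymptotic Bounds for Autoregressive Time Series Modeling. Annals of Statistics 29, 417--444.
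\bibitem{HLL} Han, F., H. Lu and H. Liu (2015) A Direct Estimation of High Dimensional Stationary Vector Autoregressions. Journal of Machine Learning Research 16, 3115--3150.
\bibitem{H} Huber, P.J. (1973) Robust Regression: Asymptotics, Conjectures and Monte Carlo. Annals of Statistics 1, 799--821.
\bibitem{IW} Ing, C.-K. and C.-Z. Wei (2005) Order Selection for Same-Realization Predictions in Autoregressive Processes. Annals of Statistics 33, 2423--2474.
\bibitem{Ja} Jaffard, S. (1990) Propri\'et\'es des Matrices ``Bien Localis\'ees'' pr\`es de leur Diagonale et Quelques Applications. Annales de l'Institut Henri Poincar\'e C 7, 461--476.
\bibitem{Ji} Jirak, M. (2012) Simultaneous Confidence Bands for Yule--Walker Estimators and Order Selection. Annals of Statistics 40, 494--528.
\bibitem{K} Kahane, J.-P. (1985) Some Random Series of Functions, 2nd ed. Cambridge: Cambridge University Press.
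\bibitem{LM} Lugosi, G. and S. Mendelson (2019) Mean Estimation and Regression under Heavy-Tailed Distributions: A Survey. Foundations of Computational Mathematics 19, 1145--1190.
\bibitem{S} Sancetta, A. (2017) Consistency Results for Stationary Autoregressive Processes with Constrained Coefficients. arXiv:1706.02492.
\bibitem{SW} Schick, A. and W. Wefelmeyer (2007) Uniformly Root-$n$ Consistent Density Estimators for Weakly Dependent Invertible Linear Processes. Annals of Statistics 35, 815--843.
\bibitem{T} Tropp, J.A. (2015) An Introduction to Matrix Concentration Inequalities. Foundations and Trends in Machine Learning 8, 1--230.
\bibitem{BE} von Bahr, B. and C.-G. Esseen (1965) Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$. Annals of Mathematical Statistics 36, 299--303.
\end{thebibliography}

\end{document}
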